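# Near-Optimal High-Probability Complexity of Proximal Methods for Composite and Distributed Problems with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints and regularizers are meant to lower the statistical cost of learning, yet known high-probability bounds for Euclidean proximal methods under heavy-tailed noise gain nothing from the shape of the domain. We determine, up to a logarithm of the dimension $d$, how much can be gained with polynomially many calls to the proximal operator. Let $k$ be the squared ratio of the Gaussian width of the domain to its diameter, let $\ell$ be the logarithm of the inverse failure probability, and let the noise have a bounded $\alpha$-th moment in every direction. For $\alpha\in(1,2]$, the leading term of the sample complexity is $\sqrt{(k+\ell)(d+\ell)}\,\varepsilon^{-\alpha/(\alpha-1)}$. The best previous factor was $d+\ell$. For every $\alpha>2$, the leading term drops to $(k+\ell)\varepsilon^{-2}$, which is optimal on every domain even for Gaussian noise. Our methods average the proximal operator over Gaussian perturbations and discard large gradient differences. The same idea gives an accelerated distributed method and a method for variational inequalities, both with linear speed-up.

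## 1 Introduction

High-probability analysis under heavy-tailed noise is now a standard way to study stochastic gradient methods. Its main conclusion is that clipping restores a logarithmic dependence on the failure probability and, when the variance is finite, recovers the rates known for light tails (Nazin et al., 2019; Gorbunov et al., 2020; Sadiev et al., 2023). Gorbunov et al. (2024) extended this conclusion to composite and distributed problems by clipping the difference between a stochastic gradient and a learned shift.

That work treats the composite term as an obstacle, and its goal is to match the unconstrained rate. In applications, the term is there to beat that rate. Minimizing a linear function over the unit $\ell_1$-ball under standard Gaussian noise takes $O(\varepsilon^{-2}\ln d)$ samples, while the bounds for Euclidean proximal methods give $\varepsilon^{-2}d$. How much of this gain can a proximal method keep when the noise is heavy-tailed?

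The difficulty is that Euclidean clipping ignores the composite term. Rules that respect its geometry, such as coordinate-wise clipping, need an explicit description of that geometry. A proximal method has only a black box.

In this work, we answer the question with new methods and nearly matching lower bounds. With more than two moments, the whole gain is kept in the leading term. With two moments or fewer, the best achievable factor is the geometric mean of the Gaussian and the unconstrained ones.

### 1.1 Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $B_R(x)$ for a Euclidean ball, and $Z$ for a standard Gaussian vector in $\mathbb R^d$. The Gaussian width of a set is $w(Q)=\mathbb E\sup_{x\in Q}\langle Z,x\rangle$. Constants in $O(\cdot)$ depend only on $\alpha$, and $\widetilde O(\cdot)$ also hides logarithms.

**Problems.** We consider

$$\min_x\ \{\Phi(x)=f(x)+\Psi(x)\},\qquad f=\frac1n\sum_{i=1}^nf_i,$$

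with a solution $x^*$. Put $F=\nabla f$ and $F_i=\nabla f_i$. A call to the oracle of worker $i$ at $x$ returns $F_i(x)+\xi$ with fresh independent noise $\xi$, whose law may depend on $i$ and $x$. The term $\Psi$ is accessed through $\operatorname{prox}_{\gamma\Psi}(y)=\arg\min_x\{\gamma\Psi(x)+\frac12\|x-y\|^2\}$.

**Assumption 1.1 (noise).** For some $\alpha>1$, at every point of $\operatorname{dom}\Psi$,

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^\alpha\le\sigma^\alpha,\qquad \mathbb E|\langle\xi,v\rangle|^\alpha\le s^\alpha\|v\|^\alpha\quad\forall v.$$

Following Liu (2026), we call $r=\sigma^2/s^2$ the effective dimension. The norm bound implies the directional bound with $s=\sigma$. The directional bound implies the norm bound with $\sigma=2\sqrt d\,s$, by Lemma A.1 if $\alpha\le2$ and by Minkowski's inequality otherwise. We therefore take $1\le r\le4d$.

**Assumption 1.2 (composite term).** The function $\Psi$ is closed and convex. Its domain $Q$ is compact, contains the starting point $0$, has diameter at most $D$, and satisfies $w(Q)\le D\sqrt k$ for some $k\in[1,r]$.

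Since $w(Q)\le D\sqrt d$, one can always ensure $k\le r$ by increasing $\sigma$. For the $\ell_1$-ball, $k=O(\ln d)$. For the nuclear-norm ball of square matrices, $k=O(\sqrt d)$.

**Assumption 1.3 (smoothness).** The average $f$ is convex and $L$-smooth on $Q$.

For an accuracy $\varepsilon\le sD$ and a failure probability $\beta\in(0,1)$, we set

$$q=\frac{\alpha}{\alpha-1},\qquad \rho=\frac{sD}{\varepsilon},\qquad \ell=\ln\frac{30}\beta,\qquad \ell_d=\ln(12d).$$

The upper bounds are stated for accuracy $100\varepsilon$, which affects only constants.

### 1.2 Our Contributions

**Table 1.** Leading noise term for $\alpha\in(1,2]$, in units of $\rho^q/n$ oracle calls per worker. Logarithms other than $\ell$ are omitted, and the initial distance is bounded by $D$.

| Result | Noise term | Setting |
|---|---|---|
| Gorbunov et al. (2024) | $r^{q/2}\ell$ | accelerated, distributed, also variational inequalities |
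| Liu (2026) | $r+\sqrt r\,\ell$ | nonsmooth, $n=1$ |
| Zhang et al. (2026) | $r+\ell$ | nonsmooth, $n=1$, unrestricted computation |
| **Theorems 2.1 and 4.1** | $\sqrt{kr}+\sqrt r\,\ell$ | accelerated, distributed, also variational inequalities |
| **Theorem 2.2** | $\sqrt{(k+\ell)(r+\ell)}$ | minimization, polynomial time |
| **Theorem 2.3** | $\sqrt{(k+\ell)(r+\ell)}$ | lower bound, $r=d$ |

- **Methods that benefit from an arbitrary composite term.** Using only its proximal operator, we reduce the factor $r$ to $\sqrt{kr}$. The bounds have linear speed-up and do not involve the gradients $\nabla f_i(x^*)$.
- **A tight rate for at most two moments.** We attain the factor $\sqrt{(k+\ell)(r+\ell)}$. For $r=d$, we prove that improving our bound by more than $O(\ln d)$ takes $\exp(\Omega(k/\ln d))$ proximal calls. This holds at every confidence level $\beta\le1/4$.
- **A transition at two moments.** For every $\alpha>2$, the leading term is the one for Gaussian noise, on every domain. By the lower bound, this fails at $\alpha=2$.

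### 1.3 Closely Related Work

**Heavy-tailed convex optimization.** Das et al. (2024) and Liu (2026) separated the roles of $s$ and $\sigma$ for clipped SGD. Zhang et al. (2026) attained the factor $r+\ell$, which is optimal in the worst case over domains. We use their device of rejecting large samples and bounding the bias through $s$. Centering at a shift on each worker follows Gorbunov et al. (2024). Mirror descent (Nazin et al., 2019; Vural et al., 2022) adapts to geometry, but it needs a suitable mirror map and pays for a moment of the dual norm of the noise. Under Assumption 1.1, that moment can be of order $s\sqrt d$ even for the $\ell_\infty$-norm.

**Mean estimation in general norms.** Lugosi and Mendelson (2019), Depersin and Lecué (2022) and Aden-Ali et al. (2026) study the role of Gaussian width under heavy tails. Bartl and Mendelson (2025) attain Gaussian-width accuracy by a chaining procedure that is not computationally efficient. Cherapanamjeri et al. (2020) give evidence of computational barriers in heavy-tailed estimation.

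**Perturbations and oracle lower bounds.** Perturbing the leader is classical (Kalai and Vempala, 2005). The trace bound in Lemma A.3 follows Abernethy et al. (2014), and its stability bound follows the privacy viewpoint of Abernethy et al. (2019). Hiding a vertex from an oracle is a known technique for convex bodies (Brieden et al., 2001). Hazan and Koren (2016) proved limits on optimization oracles in online learning.

## 2 Main Results

**Why the usual analysis ignores the domain.** A proximal step maps a dual vector $y$ to $\operatorname{prox}_{\gamma\Psi}(\gamma y)$, which is the gradient of a convex function $\phi$. A centered error $u$ in $y$ costs about $\frac12\mathbb E\,u^\top\nabla^2\phi(y)u$. If $\Psi$ is an indicator and $\gamma y$ is an interior point of $Q$, then $\nabla^2\phi(y)=\gamma I$. All of the noise is then charged, however thin $Q$ is.

**An ideal operator.** Replace $\phi$ by $V(y)=\mathbb E\phi(y+\tau Z)$, with

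$$\gamma=\frac{D^2}{\varepsilon},\qquad \tau=\frac{\varepsilon}{D\sqrt k}.$$

Then $\operatorname{tr}\nabla^2V\le k\gamma$ everywhere, as if the problem had dimension $k$. However, the second-order expansion of $V$ is reliable only for increments shorter than about $\tau$.

With $T$ samples, a sample of norm $\lambda$ moves $y$ by $\lambda/T$. To keep the bias below $\varepsilon/D$, we retain samples up to norm $\lambda\approx\sigma\rho^{q-1}$. The condition $\lambda/T\lesssim\tau$ then reads $T\gtrsim\sqrt{kr}\,\rho^q$. This is the origin of the geometric mean.

**The perturbed proximal operator.** Take weights $a_1,\dots,a_N>0$ with partial sums $A_t$, where $A_0=0$ and $A_N=1$. Draw $Z_1,\dots,Z_M$ once, and put

$$\Pi_t(y)=\frac1M\sum_{j=1}^M\operatorname{prox}_{\gamma A_t\Psi}\big(\gamma(y+\tau Z_j)\big),\qquad M=\Big\lceil8N^2\Big(d\ln\Big(1+\frac{8ND\mathcal R}\varepsilon\Big)+\ln\frac{16N}\beta\Big)\Big\rceil .$$

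The radius $\mathcal R$ is specified for each method.

**Trimmed gradient differences.** Let $\lambda=4\sigma\rho^{q-1}$, $\mathcal R=LD+14\lambda$, and

$$T_0=(k+\ell)(6\rho)^{\max\{2,q\}}+336\sqrt r\,\big(\sqrt{k\ell_d}+\ell\big)\rho^q,\qquad B=\Big\lceil\max\Big\{8\ln\frac{16nN}\beta,\ \frac{T_0}{nN}\Big\}\Big\rceil .$$

To estimate $F(x)$, each worker does the following.

1. It draws $B$ samples. Its shift $h_i$ is the first of them that has more than $B/2$ of the samples within distance $2\lambda$, or any sample if there is none. This is the majority rule of Nemirovski and Yudin (1983).
2. It draws $2B$ new samples and accepts those within distance $4\lambda$ of $h_i$.
3. It sends the mean of the first $B$ accepted samples, or $h_i$ if there are fewer.

The server averages the messages to obtain $\hat g(x)$.

**Acceleration.** `Perturbed-SSTM` uses these ingredients in the similar triangles scheme of Gasnikov and Nesterov (2018). Let $N=\lceil2\sqrt{LD^2/\varepsilon}\rceil$, $a_t=\frac{2t}{N(N+1)}$, $S_0=y_0=z_0=0$, and

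$$x_t=\frac{A_{t-1}y_{t-1}+a_tz_{t-1}}{A_t},\quad S_t=S_{t-1}-a_t\hat g(x_t),\quad z_t=\Pi_t(S_t),\quad y_t=\frac{A_{t-1}y_{t-1}+a_tz_t}{A_t}.$$

**Theorem 2.1.** Let Assumptions 1.1–1.3 hold with any $\alpha>1$. Then `Perturbed-SSTM` satisfies $\Phi(y_N)-\Phi(x^*)\le100\varepsilon$ with probability at least $1-\beta$. It uses $N$ communication rounds, $NM=\widetilde O(dN^3)$ proximal calls, and

$$O\left(N\ln\frac{16nN}\beta+\frac{(k+\ell)\rho^2}{n}+\frac{\sqrt r\,(\sqrt{k\ell_d}+\ell)\,\rho^q}{n}\right)\tag{1}$$

oracle calls per worker.

*Sketch of the proof.* We write the effect of the noise as a sum of increments of smoothed potentials, one for each accepted sample. Their linear parts form a martingale up to a small bias. Their remainders are controlled by the trace of the Hessian. See Appendix B.

If $\alpha>2$, then $q<2$, so the middle term of (1) dominates for polynomially small $\varepsilon$. If $\alpha\le2$, the last term dominates.

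**Optimal dependence on the confidence.** The term $\sqrt r\,\ell$ accounts for about $\ell$ large samples that point the same way. We detect them with matrix exponential weights, as Dong et al. (2019) do for outliers in mean estimation. We also query at running averages (Cutkosky, 2019), so the shift rarely needs an update.

Let $n=1$, $\alpha\le2$, and

$$\Gamma=\sqrt{(k+\ell)(r\ell_d+\ell)},\quad N=T=\lceil\Gamma(6\rho)^q\rceil,\quad a_t=\frac1T,\quad \nu=\frac{\varepsilon T}{6\Gamma D},\quad \mathcal R=LD+s+\sqrt r\,\nu .$$

`Filtered-DA` starts from $x_0=S_0=0$ and the zero matrix $C_0$. Step $t$ is as follows.

1. If $t=1$ or $L\|x_{t-1}-\bar x\|>s/4$, set $\bar x=x_{t-1}$ and estimate $F(\bar x)$ within $s/2$ as in Appendix C. Let $h_t$ be the latest estimate.
2. Set $P_t=S_{t-1}-h_t/T$, $z_t=\Pi_t(P_t)$ and $x_t=\frac1t\sum_{j\le t}z_j$.
3. Draw one sample $g_t$ at $x_t$. With $\Delta_t=g_t-h_t$ and $W_t=e^{C_{t-1}}/\operatorname{tr}e^{C_{t-1}}$, compute
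$$\chi_t=\nu^{-2}\Big(\|\Delta_t\|^2/r+\langle\Delta_t,z_t\rangle^2/D^2+\Delta_t^\top W_t\Delta_t\Big).$$
4. Accept the sample if $\chi_t\le1$ and $t\ge4LD/s$. Set $\hat\Delta_t=\Delta_t$ if it is accepted and $\hat\Delta_t=0$ otherwise.
5. Set $S_t=P_t-\hat\Delta_t/T$ and $C_t=C_{t-1}+\hat\Delta_t\hat\Delta_t^\top/(r\nu^2)$.

**Theorem 2.2.** Let Assumptions 1.1–1.3 hold with $\alpha\in(1,2]$, $n=1$ and $\rho\ge4(1+LD/s)^2$. Then `Filtered-DA` satisfies $\Phi(x_T)-\Phi(x^*)\le100\varepsilon$ with probability at least $1-\beta$. It uses $TM$ proximal calls and

$$O\Big(\sqrt{(k+\ell)(r\ell_d+\ell)}\;\rho^q+\Big(1+\frac{LD}s\Big)r^{q/2}\ln T\,\ln\frac T\beta\Big)$$

oracle calls.

The second term is polylogarithmic in $1/\varepsilon$. With $n$ workers, the server can average one sample from each. By (3) below, this replaces $(s,\sigma)$ by $2n^{-1/q}(s,\sigma)$ in the theorem and divides the leading term by $n$.

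**Lower bounds.** A *proximal method* is any randomized algorithm that knows the numerical parameters and accesses the problem only through the stochastic oracles and the proximal operator. It has a fixed budget for each kind of call. All other computation is free.

**Theorem 2.3.** Let $\alpha\in(1,2]$, $\beta\le1/4$, $\rho\ge72$ and $r=d$. Let $k=m\ln d\le d$ for an integer $m$ with $35\le m\le d/10^4$. Suppose that a proximal method makes at most $\frac14e^{m/25}-1$ proximal calls and $K$ oracle calls per worker. Suppose also that it has error at most $\varepsilon$ with probability at least $1-\beta$ on every problem satisfying Assumptions 1.1–1.3. Then, for an absolute constant $c>0$,

$$K\ \ge\ \frac cn\sqrt{\frac{(k+\ell)(d+\ell)}{\ln d}}\ \Big(\frac\rho{36}\Big)^q .$$

This holds even if $f$ is linear and $\Psi$ is an indicator.

*Sketch of the proof.* The domain is the convex hull of the $m$-sparse unit vectors and one hidden vertex. Each nonzero sample reveals one sign of the gradient. Until about $\sqrt{md}$ signs are known, the sparse vectors screen the vertex from every projection. For the confidence term, the vertex has a few large coordinates with misleading signs. With probability greater than $\beta$, the samples hit enough of them to cancel the signal. See Appendix D.

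Suppose that $k\ge\ln^3d$, that $d$ is large, and that $\rho$, $\ell$ and $LD/s$ are polynomial in $d$. Then `Filtered-DA` stays within the proximal budget of Theorem 2.3. Its leading term is therefore optimal up to a factor $O(\ln d)$.

For $\alpha>2$, the following standard fact shows that the leading term of (1) is optimal on each domain.

**Proposition 2.4.** Let $\Psi$ be the indicator of any compact convex set $Q$ of diameter $D>0$, and let $k=\max\{1,w(Q)^2/D^2\}$ and $\beta\le10^{-3}$. Any algorithm that minimizes linear functions to accuracy $\varepsilon$ with probability $1-\beta$ under $\mathcal N(0,s^2I)$ noise needs $\Omega((k+\ell)\rho^2)$ samples in total.

**Remark 2.5 (scope).** Theorem 2.3 concerns black-box access and the worst domain with a given $k$. A method designed for one explicit domain can do better. Our optimality claims concern the noise term only. The methods need an upper bound on $k$, and they make many proximal calls per round, although these calls can run in parallel.

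## 3 Structure of the Proofs

Each upper bound has an optimization part and a stochastic part. The optimization part uses a potential $U_t$ whose gradient is $\Pi_t$. It bounds the error by differences of values of $U_t$ (Lemma A.6). Since only values appear, we can replace $U_t$ by its Gaussian average $V_t$ uniformly on a ball (Lemma A.5). The dependence of the iterates on $Z_1,\dots,Z_M$ is then harmless.

The stochastic part adds the samples to the argument of $V_t$ one at a time. Each is shorter than $\tau$, even when a whole batch is not. The second-order terms are therefore charged to a Hessian of trace at most $k\gamma$ (Lemma A.4). The size of $F_i(x^*)$ never enters, because the samples are centered at shifts and the trace bound holds at every point.

## 4 Extensions for Variational Inequalities

Now let $F=\frac1n\sum_iF_i$ be any operator that is $L$-Lipschitz on $Q$. We seek $x^*$ such that $\langle F(x^*),x-x^*\rangle+\Psi(x)-\Psi(x^*)\ge0$ for all $x$.

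`Perturbed-SEG` is based on dual extrapolation (Nesterov, 2007). Let $N=\lceil2LD^2/\varepsilon\rceil$, $a_t=1/N$, $S_0=z_0=0$, and

$$\tilde z_t=\Pi_t\Big(S_{t-1}-\tfrac1N\hat g(z_{t-1})\Big),\qquad S_t=S_{t-1}-\tfrac1N\hat g(\tilde z_t),\qquad z_t=\Pi_t(S_t).$$

The output is $\bar z=\frac1N\sum_t\tilde z_t$.

**Theorem 4.1.** Under Assumptions 1.1 and 1.2, with probability at least $1-\beta$,

$$\frac1N\sum_{t=1}^N\big[\langle F(\tilde z_t),\tilde z_t-x\rangle+\Psi(\tilde z_t)-\Psi(x)\big]\le100\varepsilon\qquad\forall x\in Q.\tag{2}$$

If $F$ is monotone, this gives $\sup_{x\in Q}\{\langle F(x),\bar z-x\rangle+\Psi(\bar z)-\Psi(x)\}\le100\varepsilon$. The number of oracle calls per worker is (1) with the new $N$.

With restarts, only the geometry at the solution matters, and the domain may be unbounded.

**Corollary 4.2.** Let Assumption 1.1 hold, let $\Psi$ be closed and convex with closed domain $Q\ni0$, and let $\|x^*\|\le R$. Let the tangent cone $\mathcal T$ of $Q$ at $x^*$ satisfy $w(\mathcal T\cap B_1(0))\le\sqrt k$ with $k\in[1,r]$. Assume that the proximal operator of $\Psi$ plus the indicator of a ball is available. If $f$ is $L$-smooth and $\mu$-strongly convex, restarted `Perturbed-SSTM` finds $x$ with $\|x-x^*\|^2\le\varepsilon$ with probability at least $1-\beta$ in

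$$\widetilde O\Big(\sqrt{\frac L\mu}+\frac{k\varrho^2+\sqrt{kr}\,\varrho^q}{n}\Big),\qquad \varrho=\max\Big\{1,\frac{s}{\mu\sqrt\varepsilon}\Big\},$$

oracle calls per worker. If $F$ is $L$-Lipschitz and $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $Q$, the same holds for restarted `Perturbed-SEG` with $L/\mu$ in place of $\sqrt{L/\mu}$.

For example, an $m$-sparse solution on the boundary of an $\ell_1$-ball has $k=O(m\ln d)$ (Chandrasekaran et al., 2012).

## A Auxiliary and Technical Results

Let $\kappa=\min\{\alpha,2\}$. Assumption 1.1 also holds with $\kappa$ in place of $\alpha$. We write $\mathbb E_t$ for expectation given everything that precedes the $t$-th term of a sequence.

For independent centered vectors,

$$\mathbb E\Big\|\sum_j\xi_j\Big\|^\kappa\le2\sum_j\mathbb E\|\xi_j\|^\kappa.\tag{3}$$

The scalar case is due to von Bahr and Esseen (1965). Applying it to $\langle\xi_j,Z\rangle$ and averaging over $Z$ gives the vector case.

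Since $\max\{2,q\}=\kappa/(\kappa-1)$, every $j>0$ satisfies

$$T\ge j(6\rho)^{\max\{2,q\}}\quad\Longrightarrow\quad(6\rho j/T)^\kappa\le j/T.\tag{4}$$

**Lemma A.1.** If $\mathbb E|\langle u,v\rangle|^\kappa\le c^\kappa\|v\|^\kappa$ for all $v$, then $\mathbb E(u^\top Gu)^{\kappa/2}\le2c^\kappa(\operatorname{tr}G)^{\kappa/2}$ for every $G\succeq0$.

*Proof.* Take $v=G^{1/2}Z$ and average over $Z$. Use Jensen's inequality and the fact that a standard normal variable has absolute $\kappa$-th moment at least $2/\pi$. ∎

**Lemma A.2.** Let $Y_1,\dots,Y_T$ be adapted real variables with finite conditional $p$-th moments, where $p\in[1,2]$. With probability at least $1-e^{-\ell}$,

$$\sum_t(Y_t-\mathbb E_tY_t)\le\ell+\sum_t\mathbb E_t|Y_t|^p+\sum_tY_t^2\mathbf 1\{|Y_t|>1\}.$$

In particular, for $Y_t\in[0,1]$ the choice $p=1$ gives $\sum_tY_t\le\ell+2\sum_t\mathbb E_tY_t$.

*Proof.* For all real $y$, we have $\exp(y-y^2\mathbf 1\{|y|>1\})\le1+y+|y|^p$. For $|y|\le1$, this follows from $e^y\le1+y+y^2$. For $|y|>1$, the two sides are separated by $1$. Hence the exponentials of the partial sums of $Y_t-Y_t^2\mathbf 1\{|Y_t|>1\}-\mathbb E_tY_t-\mathbb E_t|Y_t|^p$ form a supermartingale. Apply Markov's inequality. ∎

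**Smoothed potentials.** Let $\mathcal V$ be the class of functions $V(y)=\mathbb E\phi(y+\tau Z)$, where $\phi$ is convex and $\nabla\phi$ is $\gamma$-Lipschitz with values in $Q$. Each $V\in\mathcal V$ is convex and satisfies $\|\nabla V\|\le D$. Put

$$\operatorname{Rem}_V(y,u)=V(y+u)-V(y)-\langle\nabla V(y),u\rangle\in[0,\tfrac\gamma2\|u\|^2].$$

**Lemma A.3.** Let $V\in\mathcal V$ and $H=\nabla^2V(y)$. Then $0\preceq H\preceq\gamma I$ and $\operatorname{tr}H\le k\gamma$. If $\|u\|\le\tau/(3\sqrt{\ell_d})$, then

$$\operatorname{Rem}_V(y,u)\le\frac12\Big(e\,u^\top Hu+\frac{k\gamma}r\|u\|^2\Big).$$

*Proof.* The Hessian of $\phi$ exists almost everywhere and lies between $0$ and $\gamma I$, and $H=\mathbb E\nabla^2\phi(y+\tau Z)$. Gaussian integration by parts gives

$$\operatorname{tr}H=\tau^{-1}\mathbb E\langle Z,\nabla\phi(y+\tau Z)\rangle\le w(Q)/\tau\le k\gamma .$$

Let $\delta=\|u\|/\tau>0$. Under $\mathcal N(y+u,\tau^2I)$, the log-density ratio to $\mathcal N(y,\tau^2I)$ has law $\mathcal N(\delta^2/2,\delta^2)$. It exceeds $1$ with probability at most $e^{-1/(8\delta^2)}\le e^{-\ell_d}\le k/r$. Splitting the expectation according to this event gives

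$$\nabla^2V(y+u)\preceq eH+(k\gamma/r)I.$$

The same bound holds along the segment from $y$ to $y+u$. Apply Taylor's formula. ∎

**Lemma A.4.** Let $T\ge(k+\ell)(6\rho)^{\max\{2,q\}}$. For $t\le T$, let $V_t\in\mathcal V$ be deterministic, let $y_t$ be predictable, and let $u_t$ be adapted with

$$\|u_t\|\le\frac{\varepsilon}{3D\sqrt{k\ell_d+\ell}},\qquad \mathbb E_t|\langle u_t,v\rangle|^\kappa\le\Big(\frac{6s\|v\|}T\Big)^\kappa\ \ \forall v,\qquad \mathbb E_t\|u_t\|^\kappa\le\Big(\frac{6\sigma}T\Big)^\kappa .$$

Then $\sum_t\operatorname{Rem}_{V_t}(y_t,u_t)\le8\varepsilon$ with probability at least $1-e^{-\ell}$.

*Proof.* Lemma A.3 applies, and $\gamma\|u_t\|^2\le\varepsilon/\max\{k,\ell\}$. With $H=\nabla^2V_t(y_t)$, Lemma A.1 and (4) give

$$\mathbb E_t\,u_t^\top Hu_t\le\Big(\frac\varepsilon k\Big)^{1-\kappa/2}\cdot2\Big(\frac{6s}T\Big)^\kappa(k\gamma)^{\kappa/2}=\frac{2\varepsilon}k\Big(\frac{6\rho k}T\Big)^\kappa\le\frac{2\varepsilon}T .$$

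In the same way, using $k\le r$,

$$\mathbb E_t\frac{k\gamma}r\|u_t\|^2\le\Big(\frac\varepsilon k\Big)^{1-\kappa/2}\Big(\frac{k\gamma}r\Big)^{\kappa/2}\Big(\frac{6\sigma}T\Big)^\kappa\le\frac\varepsilon T .$$

Each remainder thus lies in $[0,\varepsilon/\ell]$ and has conditional mean at most $3.3\varepsilon/T$. Lemma A.2 bounds their sum by $\varepsilon+6.6\varepsilon$. ∎

**Potentials of the methods.** For $t\ge1$, define

$$\phi_t(y)=\max_x\Big\{\langle y,x\rangle-A_t\Psi(x)-\frac{\|x\|^2}{2\gamma}\Big\},\quad U_t(y)=\frac1M\sum_j\phi_t(y+\tau Z_j),\quad V_t(y)=\mathbb E\phi_t(y+\tau Z).$$

Since $\nabla\phi_t(y)=\operatorname{prox}_{\gamma A_t\Psi}(\gamma y)$, we have $V_t\in\mathcal V$ and $\nabla U_t=\Pi_t$. We also set $U_0(0)=\frac\tau M\sum_j\max_{x\in Q}\langle Z_j,x\rangle$ and $\Pi_0(0)=0$.

**Lemma A.5.** With probability at least $1-\beta/4$, we have $|U_t-V_t|\le\varepsilon/N$ on $B_{\mathcal R}(-A_tF(0))$ for all $1\le t\le N$, and

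$$U_0(0)-U_N(S)+\langle S,x\rangle-\Psi(x)\le3.5\,\varepsilon\qquad\forall S\in B_{\mathcal R}(-F(0)),\ x\in Q.\tag{5}$$

*Proof.* For fixed $y$, the value $U_t(y)$ has mean $V_t(y)$. As a function of $(Z_1,\dots,Z_M)$, it is Lipschitz with constant $\tau D/\sqrt M\le\varepsilon/\sqrt M$. By Gaussian concentration, it deviates from its mean by more than $\varepsilon/(2N)$ with probability at most $2e^{-M/(8N^2)}$. The same holds for $U_0(0)$, whose mean is $\tau w(Q)\le\varepsilon$.

Each ball has an $\varepsilon/(4ND)$-net with at most $(1+8ND\mathcal R/\varepsilon)^d$ points, and $U_t$ and $V_t$ are $D$-Lipschitz. A union bound gives the first claim and $U_0(0)\le2\varepsilon$. Finally, Jensen's inequality gives $V_N(S)\ge\phi_N(S)\ge\langle S,x\rangle-\Psi(x)-\varepsilon/2$, which proves (5). ∎

**Lemma A.6.** Let $z=\Pi_t(S)$ and $z'=\Pi_{t-1}(S')$, where $S'=0$ if $t=1$. Then

$$U_t(S)-U_{t-1}(S')\le\langle S-S',z\rangle-a_t\Psi(z)-\frac{\|z-z'\|^2}{2\gamma}.$$

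*Proof.* Let $t\ge2$. Let $X$ and $X'$ be the maximizers in $\phi_t(S+\tau Z_j)$ and $\phi_{t-1}(S'+\tau Z_j)$. By strong concavity,

$$\phi_{t-1}(S'+\tau Z_j)\ge\langle S'+\tau Z_j,X\rangle-A_{t-1}\Psi(X)-\frac{\|X\|^2}{2\gamma}+\frac{\|X-X'\|^2}{2\gamma}.$$

Subtract this from the formula for $\phi_t(S+\tau Z_j)$, average over $j$, and use the convexity of $\Psi$ and $\|\cdot\|^2$. For $t=1$, use $\langle Z_j,X\rangle\le\max_{x\in Q}\langle Z_j,x\rangle$ instead. ∎

## B Missing Proofs for Perturbed-SSTM

**An idealized estimator.** By Markov's inequality, $\mathbb P\{\|\xi\|>\lambda\}\le\frac14\rho^{-q}\le\frac14$. Suppose that more than half of the first $B$ samples are within $\lambda$ of $F_i(x)$. Then a shift satisfying the majority rule exists, and every such shift is within $3\lambda$ of $F_i(x)$. By Hoeffding's inequality, this fails with probability at most $e^{-B/8}$.

Given such a shift, every sample with $\|\xi\|\le\lambda$ is accepted. Hence fewer than $B$ of the $2B$ samples are accepted with probability at most $e^{-B/4}$.

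In the analysis, we replace any shift that is farther than $3\lambda$ from $F_i(x)$ by $F_i(x)$, and we keep drawing until $B$ samples are accepted. Over at most $2N$ uses of $\hat g$, this changes the run with probability at most $4nNe^{-B/8}\le\beta/4$.

Conditionally on the past and on the shifts, the errors $\zeta$ of the accepted samples are then independent. Each has the law of $\xi$ conditioned on an event of probability at least $1-\frac14\rho^{-q}$. Therefore

$$\|\zeta\|\le7\lambda,\quad \mathbb E|\langle\zeta,v\rangle|^\kappa\le\tfrac43s^\kappa\|v\|^\kappa,\quad \mathbb E\|\zeta\|^\kappa\le\tfrac43\sigma^\kappa,\quad \|\mathbb E\zeta\|\le\frac{4\varepsilon}{3D}.\tag{6}$$

For the last bound, let $v$ be a unit vector. Since $\mathbb E\xi=0$, Hölder's inequality gives

$$|\mathbb E\langle\xi,v\rangle\mathbf 1_{\rm accept}|=|\mathbb E\langle\xi,v\rangle\mathbf 1_{\rm reject}|\le s(\rho^{-q})^{1/q}=\varepsilon/D .$$

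**Lemma B.1.** Consider $N$ uses of the idealized estimator at adaptively chosen points, with errors $\theta_t=\hat g-F$. Let $V^{(t)}\in\mathcal V$ and $|c_t|\le4/N$ be deterministic, and let $P_t$ be determined before the $t$-th use. With probability at least $1-3e^{-\ell}$,

$$\Big|\sum_{t=1}^N\big[V^{(t)}(P_t+c_t\theta_t)-V^{(t)}(P_t)\big]\Big|\le16\varepsilon .$$

*Proof.* Write $c_t\theta_t$ as a sum of $nB$ vectors $u=c_t\zeta/(nB)$ and add them one at a time. The sum becomes a sum of $T=NnB\ge T_0$ terms of the form $\langle\nabla V(y),u\rangle+\operatorname{Rem}_V(y,u)$ with predictable $y$. By (6),

$$\|u\|\le\frac{28\lambda}T\le\frac{\varepsilon}{3D(\sqrt{k\ell_d}+\ell)},$$

and the moment conditions of Lemma A.4 hold. So the remainders add up to a number in $[0,8\varepsilon]$.

The conditional means of the linear terms add up to at most $16\varepsilon/3$ in absolute value. The variables $Y=\pm\frac\ell\varepsilon\langle\nabla V(y),u\rangle$ satisfy $|Y|\le1$. By (4), their conditional $\kappa$-th moments add up to at most $T(6\rho\ell/T)^\kappa\le\ell$. Lemma A.2, applied with both signs, bounds the centered linear terms by $2\varepsilon$. The total is less than $16\varepsilon$. ∎

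**Proof of Theorem 2.1.** We have $y_t-x_t=\frac{a_t}{A_t}(z_t-z_{t-1})$ and $La_t^2/A_t\le4L/N^2\le1/\gamma$. Smoothness and convexity give

$$A_tf(y_t)\le A_{t-1}f(y_{t-1})+a_t\big[f(x^*)+\langle F(x_t),z_t-x^*\rangle\big]+\frac{\|z_t-z_{t-1}\|^2}{2\gamma}.$$

Let $\theta_t=\hat g(x_t)-F(x_t)$. Lemma A.6 gives

$$a_t\big[\langle F(x_t)+\theta_t,z_t\rangle+\Psi(z_t)\big]+\frac{\|z_t-z_{t-1}\|^2}{2\gamma}\le U_{t-1}(S_{t-1})-U_t(S_t).$$

Every argument of $U_t$ below has the form $-\sum_{j\le t}a_jg_j$ with $\|g_j-F(0)\|\le LD+14\lambda$. It therefore lies in the ball of Lemma A.5. Summing both inequalities and using $\Psi(y_N)\le\sum_ta_t\Psi(z_t)$ and (5), we obtain

$$\Phi(y_N)-\Phi(x^*)\le3.5\varepsilon+\sum_ta_t\langle\theta_t,x^*\rangle-\sum_ta_t\langle\theta_t,z_t\rangle .$$

The function $\langle\cdot,x^*\rangle$ belongs to $\mathcal V$, so Lemma B.1 bounds the first sum by $16\varepsilon$.

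For the second sum, let $P_t=S_{t-1}-a_tF(x_t)$, so that $z_t=\nabla U_t(P_t-a_t\theta_t)$. By convexity,

$$-a_t\langle\theta_t,z_t\rangle\le U_t(P_t-2a_t\theta_t)-U_t(P_t-a_t\theta_t).\tag{7}$$

Replacing $U_t$ by $V_t$ costs $2\varepsilon$ in total. Lemma B.1 with $c_t=-2a_t$ and with $c_t=-a_t$ bounds the resulting sum by $32\varepsilon$.

The error is thus at most $54\varepsilon$. The failure probability is at most $\beta/4+\beta/4+9e^{-\ell}\le\beta$. Each worker makes $3NB$ oracle calls. This gives (1), because for $q\ge2$ the first term of $T_0$ is at most a constant times the second. ∎

## C Missing Proofs for Filtered-DA

**Shifts.** By (3), the mean of $O(r^{q/2})$ samples is within $s/6$ of $F(\bar x)$ with probability at least $3/4$. Apply the majority rule with distance $s/3$ to $\lceil8\ln(4T/\beta)\rceil$ such means. The result is within $s/2$ of $F(\bar x)$, except with probability $\beta/(4T)$. In the analysis, we replace a failed estimate by $F(\bar x)$. This changes the run with probability at most $\beta/4$.

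Since $\|x_t-x_{t-1}\|\le D/t$, the shift is updated at most $1+4(LD/s)(1+\ln T)$ times. This gives the stated number of oracle calls. Moreover, $\|F(x_t)-h_t\|\le s+LD$ for every $t$, and $\|F(x_t)-h_t\|\le s$ for $t\ge t_0:=4LD/s$.

**Optimization part.** The identity $(t-1)(x_t-x_{t-1})=z_t-x_t$ and convexity give

$$tf(x_t)-(t-1)f(x_{t-1})\le f(x^*)+\langle F(x_t),z_t-x^*\rangle .$$

Summing and using the convexity of $\Psi$, we get

$$\Phi(x_T)-\Phi(x^*)\le\frac1T\sum_t\big[\langle F(x_t),z_t-x^*\rangle+\Psi(z_t)-\Psi(x^*)\big].\tag{8}$$

Let $u_t=\hat\Delta_t/T$. Lemma A.6 and the convexity of $U_t$ give

$$U_t(P_t)-U_{t-1}(S_{t-1})\le-\tfrac1T\big[\langle h_t,z_t\rangle+\Psi(z_t)\big],$$

$$U_t(S_t)-U_t(P_t)+\langle u_t,z_t\rangle\le U_t(P_t-u_t)+U_t(P_t+u_t)-2U_t(P_t).$$

All these arguments lie in the balls of Lemma A.5. So the last right-hand side is at most $\operatorname{Rem}_{V_t}(P_t,u_t)+\operatorname{Rem}_{V_t}(P_t,-u_t)+4\varepsilon/T$.

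Acceptance implies $\|u_t\|\le\sqrt r\,\nu/T\le\varepsilon/(6D\sqrt{(k+\ell)\ell_d})$. For $t\ge t_0$, the vector $\Delta_t$ satisfies the two moment bounds of Assumption 1.1 with $2s$ and $2\sigma$. Since $\Gamma\ge k+\ell$, Lemma A.4 applies to both $u_t$ and $-u_t$. Summing and using (5), we obtain

$$\frac1T\sum_t\big[\langle h_t+\hat\Delta_t,z_t-x^*\rangle+\Psi(z_t)-\Psi(x^*)\big]\le23.5\,\varepsilon .\tag{9}$$

**Stochastic part.** Since $F(x_t)=h_t+\mathbb E_t\Delta_t$, it remains to bound

$$\frac1T\sum_t\langle\hat\Delta_t-\mathbb E_t\Delta_t,\ x^*-z_t\rangle.\tag{10}$$

The steps $t<t_0$ contribute at most $t_0(s+LD)D/T\le\rho^2\varepsilon/T\le\varepsilon$. The sums below run over $t\ge t_0$.

Put $p=4\Gamma/T$. By (4), $(2s/\nu)^\alpha\le p$. The subadditivity of $x\mapsto x^{\alpha/2}$ and Lemma A.1 give $\mathbb E_t\chi_t^{\alpha/2}\le p+p+2p=4p$. Hence a sample is rejected with probability at most $4p$, and $\hat\chi_t=\chi_t\mathbf 1\{\chi_t\le1\}$ has conditional mean at most $4p$. By Lemma A.2,

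$$\sum_t\hat\chi_t\le\ell+8pT\le33\Gamma .$$

The increment $X_t=C_t-C_{t-1}$ satisfies $0\preceq X_t\preceq I$, so $e^{X_t}\preceq I+2X_t$. The Golden–Thompson inequality $\operatorname{tr}e^{C+X}\le\operatorname{tr}(e^Ce^X)$ yields $\operatorname{tr}e^{C_t}\le(1+2\hat\chi_t/r)\operatorname{tr}e^{C_{t-1}}$. Therefore $\|C_T\|\le\ln d+\frac2r\sum_t\hat\chi_t$.

Let $Y_t=\langle\hat\Delta_t,x^*-z_t\rangle/(\nu D)$. Then $\mathbb E_t|Y_t|^\alpha\le p$. Since $\Gamma\le r\ell_d+\ell$,

$$\sum_tY_t^2\le2r\|C_T\|+2\sum_t\hat\chi_t\le2r\ell_d+198\Gamma\le200(r\ell_d+\ell).$$

Apply Lemma A.2 to $\eta Y_t$ with $\eta=\Gamma/(r\ell_d+\ell)\le1$:

$$\sum_t(Y_t-\mathbb E_tY_t)\le\frac\ell\eta+pT+\eta\sum_tY_t^2\le205\Gamma .$$

By Hölder's inequality, the bias of one step satisfies

$$\frac{|\mathbb E_t\langle\hat\Delta_t-\Delta_t,x^*-z_t\rangle|}{\nu D}\le p^{1/\alpha}(4p)^{1/q}\le2p .$$

These biases add up to at most $8\Gamma$. Since $\nu D/T=\varepsilon/(6\Gamma)$, the quantity (10) is at most $\varepsilon+213\varepsilon/6$.

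Together with (8) and (9), this bounds the error by $60\varepsilon$. The failure probability is at most $\beta/2+4e^{-\ell}\le\beta$. Theorem 2.2 follows. ∎

## D Missing Proofs for the Lower Bounds

### D.1 Proof of Theorem 2.3

**The instances.** By rescaling, assume $D=6$. Let $T=nK$, and give all workers the same oracle. Let $Q_0$ be the convex hull of the $m$-sparse unit vectors. Its support function $\|v\|_{(m)}$ is the Euclidean norm of the $m$ coordinates of $v$ that are largest in absolute value.

For $b\in\{\pm1\}^d$ and $\eta\in\mathbb R^d$, define

$$a_i=\frac{b_i\eta_i}{\sqrt d},\qquad Q=\operatorname{conv}(Q_0\cup\{a\}),\qquad f(x)=-\frac{3\varepsilon}{\sqrt d}\langle b,x\rangle,$$

and let $\Psi$ be the indicator of $Q$. Call the instance *valid* if $\|a\|\le5$ and $\frac1d\sum_i\eta_i\ge\frac12$.

A valid instance has diameter at most $6$. Gaussian concentration over the $\binom dm$ supports gives $w(Q_0)\le\sqrt m+\sqrt{2m\ln d}$. Hence $w(Q)\le w(Q_0)+5/\sqrt{2\pi}\le6\sqrt k$, and Assumption 1.2 holds. Also, every point of $Q_0$ has error at least $3\varepsilon(\frac12-\sqrt{m/d})>\varepsilon$.

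Let $p=(6\varepsilon/s)^q=(36/\rho)^q\le\frac14$. With probability $1-p$, the oracle returns $g=0$. Otherwise it picks $i$ uniformly and returns $g=-3\varepsilon\sqrt d\,b_ie_i/p$. Then $\mathbb Eg=\nabla f$. Since $\alpha\le2$,

$$\mathbb E|\langle g,v\rangle|^\alpha=p^{1-\alpha}(3\varepsilon\sqrt d)^\alpha\,\frac1d\sum_i|v_i|^\alpha\le\Big(\frac{s\|v\|}2\Big)^\alpha,\qquad \mathbb E\|g\|^\alpha=\Big(\frac{s\sqrt d}2\Big)^\alpha .$$

Centering at most doubles these $L^\alpha$-norms, so Assumption 1.1 holds with $r=d$.

**Reduction to fixed queries.** Draw $b$ uniformly, and draw $\eta$ independently from a law chosen below. The oracle ignores the query point, so we may give the method all $T$ answers in advance. They reveal a set $I$ of coordinates and the signs $b_I$, and $\mathbb E|I|\le pT$. Condition on these answers and on the randomness of the method. The other signs remain independent and uniform.

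Run the method with projections onto $Q_0$ as the answers to its proximal calls, and count its output as one more query. For each query $y$, let $v=y-\operatorname{proj}_{Q_0}(y)$. This gives at most $\frac14e^{m/25}$ fixed vectors $v$. By the optimality condition for projections, $\operatorname{proj}_Q(y)=\operatorname{proj}_{Q_0}(y)$ if and only if

$$\langle v,a\rangle\le\|v\|_{(m)}.\tag{11}$$

Let $\mathcal E$ be the event that the instance is valid and (11) holds for all these vectors. On $\mathcal E$, the true run coincides with this run, and its output is either infeasible or in $Q_0$. The method then fails on a valid instance. Hence the unconditional probability of $\mathcal E$ is at most $\beta$.

Below, we normalize each nonzero $v$ so that $\|v\|_{(m)}=1$, and we let $J$ index its $m$ largest coordinates. Then $\sum_{i\in J}|v_i|\le\sqrt m$, and $|v_i|\le1/\sqrt m$ outside $J$.

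**The width term.** Take $\eta_i=1$ for all $i$, so that the instance is valid. Suppose that $|I|\le\sqrt{md}/4$. The coordinates in $J\cup I$ contribute at most $\sqrt{m/d}+\frac14\le\frac12$ to $\langle v,a\rangle$. By Hoeffding's inequality, the other coordinates contribute more than $\frac12$ with probability at most $e^{-m/8}$. So $\mathcal E$ has conditional probability at least $3/4$.

If $pT\le\sqrt{md}/8$, the condition on $|I|$ holds with probability at least $1/2$. This would give $\beta\ge3/8$, which is false. Also, $I$ is empty with probability $(1-p)^T\ge e^{-2pT}$. Therefore

$$pT>\frac{\sqrt{md}}8,\qquad pT\ge\frac12\ln\frac3{4\beta}.\tag{12}$$

**The confidence term.** Fix a real $j$ with $4m\le j\le d/48^2$, and let $\Lambda=\sqrt{d/j}\ge48$. Independently for each $i$, let $\eta_i=-\Lambda$ with probability $\Lambda^{-2}$ and $\eta_i=1$ otherwise. Suppose that $|I|\le\sqrt{dj}=j\Lambda$.

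Let $\mathbb P$ be the conditional law of $(b,\eta)$. Define $\mathbb P'$ by raising the probability of $\eta_i=-\Lambda$ to $1/(\Lambda+1)$ for $i\in I$. Then

$$\operatorname{KL}(\mathbb P'\,\|\,\mathbb P)\le\frac{|I|}{\Lambda+1}\ln\frac{\Lambda^2}{\Lambda+1}\le j\ln\Lambda .$$

Under $\mathbb P'$, the coordinates $a_i$ are independent and centered, and $|a_i|\le1/\sqrt j$. Their second moments equal $\Lambda/d$ on $I$ and are at most $2/d$ elsewhere, so $\mathbb E'\|a\|^2\le3$. We bound the three ways in which $\mathcal E$ can fail under $\mathbb P'$.

- By Markov's inequality, $\|a\|>5$ has probability at most $3/25$.
- The nonnegative variable $\frac1d\sum_i(1-\eta_i)$ has mean at most $3/\Lambda$. It exceeds $\frac12$ with probability at most $1/8$.
- The coordinates in $J$ contribute at most $\sqrt{m/j}\le\frac12$ to $\langle v,a\rangle$. The other terms are bounded by $1/(2m)$ and have total variance at most $3/m$. By Bernstein's inequality, their sum exceeds $\frac12$ with probability at most $e^{-m/25}$. So (11) fails for some $v$ with probability at most $1/4$.

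Thus $\mathbb P'(\mathcal E)\ge\frac12$. The data processing inequality gives $\operatorname{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}-\ln2$. Consequently $\mathbb P(\mathcal E)\ge\frac14\Lambda^{-2j}\ge\frac14d^{-j}$.

If $pT\le\sqrt{dj}/2$, the condition on $|I|$ holds with probability at least $1/2$. We have shown that

$$\beta<\tfrac18d^{-j}\quad\Longrightarrow\quad pT>\tfrac12\sqrt{dj}.\tag{13}$$

**Conclusion.** If $\ell\ge d$, the second bound in (12) proves the theorem. Otherwise, let

$$j=\min\Big\{\frac{\ln(1/(16\beta))}{\ln d},\ \frac d{48^2}\Big\}.$$

If $j<4m$, then $\ell=O(k)$, and the first bound in (12) proves the theorem. If $j\ge4m$, then (13) applies and $j\ge c'(k+\ell)/\ln d$ for an absolute $c'>0$, which again proves it. ∎

### D.2 Proof of Proposition 2.4

Let $T$ be the total number of samples, let $w=w(Q)$, and assume without loss of generality that the output lies in $Q$. Take $f(x)=\langle\vartheta,x\rangle$ with $\vartheta\sim\mathcal N(0,s^2I/T)$. The posterior mean of $\vartheta$ has law $\mathcal N(0,s^2I/(2T))$. So the error $X$ satisfies $\mathbb EX\ge(1-2^{-1/2})sw/\sqrt T$.

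We also have $X\le\max_{x,y\in Q}\langle\vartheta,x-y\rangle$. The Gaussian Poincaré inequality and $w\ge D/\sqrt{2\pi}$ give

$$\mathbb EX^2\le(4w^2+D^2)s^2/T\le11w^2s^2/T.$$

By the Paley–Zygmund inequality, $X>sw/(7\sqrt T)$ with probability greater than $10^{-3}$. Hence $T\ge s^2w^2/(49\varepsilon^2)$.

Next, let $v$ be the unit direction of a diameter of $Q$, and take $\vartheta=\pm3\varepsilon v/D$. No point is $\varepsilon$-optimal for both signs. The two laws of the samples have divergence $18T/\rho^2$. The Bretagnolle–Huber inequality gives $2\beta\ge\frac12e^{-18T/\rho^2}$, so $T\ge\frac{\rho^2}{18}\ln\frac1{4\beta}$. The two bounds together prove the claim. ∎

## E Missing Proofs for Variational Inequalities and Restarts

**Proof of Theorem 4.1.** We use the idealized estimator of Appendix B. Let $a=1/N$, and let $\theta_t$ and $\theta'_t$ be the errors of $\hat g(z_{t-1})$ and $\hat g(\tilde z_t)$. Put

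$$P_t=S_{t-1}-aF(z_{t-1}),\qquad P'_t=S_{t-1}-aF(\tilde z_t),\qquad \delta_t=P'_t-P_t,\qquad \tilde S_t=P_t-a\theta_t .$$

Then $\tilde z_t=\nabla U_t(\tilde S_t)$ and $S_t=P'_t-a\theta'_t$. The point $P'_t$ is the midpoint of $P_t+a\theta_t$ and $\tilde S_t+2\delta_t$. Since $U_t$ is convex and $\gamma$-smooth,

$$U_t(P'_t)\le\tfrac12U_t(P_t+a\theta_t)+\tfrac12U_t(\tilde S_t)+\langle\tilde z_t,\delta_t\rangle+\gamma\|\delta_t\|^2 .$$

The choice of $N$ gives $\gamma\|\delta_t\|^2\le\|\tilde z_t-z_{t-1}\|^2/(2\gamma)$. Add Lemma A.6 with $S=\tilde S_t$ and $S'=S_{t-1}$, and bound $-a\langle\theta_t,\tilde z_t\rangle$ as in (7). This yields

$$\begin{aligned}a\big[\langle F(\tilde z_t),\tilde z_t\rangle+\Psi(\tilde z_t)\big]\le{}&U_{t-1}(S_{t-1})-U_t(S_t)+\tfrac12\big[U_t(P_t+a\theta_t)-U_t(P_t-a\theta_t)\big]\\&+\big[U_t(P_t-2a\theta_t)-U_t(P_t-a\theta_t)\big]+\big[U_t(P'_t-a\theta'_t)-U_t(P'_t)\big].\end{aligned}$$

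These arguments lie in the balls of Lemma A.5. After summation, replacing $U_t$ by $V_t$ in the three brackets costs $5\varepsilon$. Four applications of Lemma B.1 then bound the brackets by $64\varepsilon$. By (5), the left-hand side of (2) is at most $72.5\varepsilon+\langle\Theta,x\rangle$, where $\Theta=a\sum_t\theta'_t$.

Let $V\in\mathcal V$ be the smoothing of $\phi(y)=\max_{x\in Q}\{\langle y,x\rangle-\|x\|^2/(2\gamma)\}$. Then $V(0)\le\varepsilon$, and $\langle\Theta,x\rangle\le V(\Theta)+\varepsilon/2$ for all $x\in Q$. Lemma B.1, with the partial sums of $\Theta$ as base points, gives $V(\Theta)\le V(0)+16\varepsilon$.

This proves (2) with the constant $90$. The failure probability is at most $\beta/2+15e^{-\ell}=\beta$. The bound on the gap follows from the monotonicity of $F$ and the convexity of $\Psi$. ∎

**Proof of Corollary 4.2.** Let $x^0=0$ and $R_j=2^{-j}R$, and suppose that $\|x^j-x^*\|\le R_j$. Restrict $\Psi$ to $Q_j=Q\cap B_{R_j}(x^j)$, move the origin to $x^j$, and take $D=2R_j$. Since $Q_j-x^*\subseteq\mathcal T\cap B_D(0)$, we have $w(Q_j)\le D\sqrt k$.

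Run the method with accuracy parameter $\varepsilon_j=\mu R_j^2/800$. If $\varepsilon_j>sD$, first multiply $s$ and $\sigma$ by $\varepsilon_j/(sD)$. Theorem 2.1 with strong convexity, or (2) with $x=x^*$, gives

$$\frac\mu2\|x^{j+1}-x^*\|^2\le100\varepsilon_j .$$

Hence $\|x^{j+1}-x^*\|\le R_{j+1}$.

There are $O(1+\ln(R^2/\varepsilon))$ stages. Each has $\rho=O(\varrho)$, and $N=O(\sqrt{L/\mu})$ or $N=O(L/\mu)$, respectively. Divide $\beta$ equally among the stages and sum (1). ∎
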